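# Worst-Case Penalty Parameters of an Augmented Lagrangian Algorithm with Several Groups of Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained optimization, augmented Lagrangian methods, multiple penalty parameters, worst-case analysis.

## Abstract

The augmented Lagrangian algorithm of Conn, Gould, Sartenaer and Toint gives each of $q$ groups of constraints its own penalty parameter. Under regularity assumptions these parameters stay bounded away from zero. We show that the bound can be exponentially small in $q$, even for strongly convex quadratic programs of bounded condition number with exactly solved subproblems.

We then determine the worst case over all runs that satisfy a multiplier error bound with constant $L$. For $q\ge3$ and large $L$, the smallest parameter is $L^{-\Theta(q)}$, whereas a single parameter remains above $L^{-O(1)}$. If the initial parameters are generic and do not exceed the reduction factor, the exponent is asymptotic to $\beta q/(1-\beta)$ as $q,L\to\infty$, where $\beta$ governs the feasibility tolerance. Finally, holding that tolerance fixed after a failed feasibility test raises the guarantee to $q^{-2}L^{-O(1)}$ under the same error bound.

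## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad Ax\ge b, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Split the equality constraints into $q$ groups $c_{[1]},\dots,c_{[q]}$. The method of multipliers of Hestenes (1969) and Powell (1969) repeatedly minimizes

$$\Phi(x,\lambda,\mu)=f(x)+\lambda^Tc(x)+\sum_{j=1}^q\frac{\|c_{[j]}(x)\|^2}{2\mu_j} \tag{1.2}$$

subject to the linear inequalities. Small penalty parameters $\mu_j$ make these subproblems ill-conditioned.

Conn, Gould and Toint (1991) showed that the single parameter of the LANCELOT algorithm stays away from zero when the iterates converge to a regular solution. Conn, Gould, Sartenaer and Toint (1996), cited below as CGST, extended this to linear constraints and $q$ parameters. Their framework was later used for direct search by Kolda, Lewis and Torczon (2006). Theorem 5.6 of CGST asserts that all $q$ parameters have a positive lower bound, but does not estimate it.

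For related algorithms, boundedness was proved by Andreani, Birgin, Martínez and Schuverdt (2008), and under weaker assumptions by Birgin, Fernández and Martínez (2012) and Fernández and Solodov (2012). The complexity bounds of Birgin and Martínez (2020) and Grapiglia and Yuan (2021) concern a single parameter. Separate parameters remain in use (Hermans, Themelis and Patrinos, 2022), and Zaupa and Johansson (2026) prove that they can accelerate ADMM. We know of no earlier estimate, in either direction, of how the CGST bound depends on $q$.

Our purpose is to supply both estimates. Let $L$ be the constant in the error bound of Section 3, let $\beta$ be the exponent in the update of the feasibility tolerance, and let $\mu_*$ be the worst-case smallest penalty parameter. For $q\ge3$ and large $L$, we prove that $\log(1/\mu_*)$ has order $q\log L$. If also the initial parameters are generic and do not exceed the reduction factor $\tau$, then

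$$\log\frac1{\mu_*}=\frac{\beta}{1-\beta}\,q\log L+O(q+\log L). \tag{1.3}$$

For the recommended value $\beta=0.9$, the leading behaviour is $\mu_*\approx L^{-9q}$. The guarantee allows nonconvexity, linear inequalities and inexact minimization. The examples attaining it are convex quadratic programs with exact minimization.

The mechanism is as follows. All groups are tested against one tolerance, which shrinks at every iteration unless the largest penalty parameter is reduced. A group with a wrong multiplier can remain exactly feasible until its neighbour is penalized. By the time the violation reaches the end of a chain of such groups, the tolerance is far smaller than the multiplier error.

The examples borrow two devices from oracle complexity: tridiagonal quadratics that reveal one coordinate at a time, and data chosen in response to the algorithm (Nemirovsky and Yudin, 1983; Nesterov, 2004). Here it is the *inverse* of the initial Hessian of (1.2) that is tridiagonal.

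Sections 2 and 3 describe the algorithm and our assumption. Section 4 gives an example of fixed condition number, and Section 5 one with the worst dependence on $L$. The matching guarantee is proved in Section 6. Section 7 examines changes to the algorithm, and Section 8 concludes.

## 2 The algorithm and some terminology

Norms are Euclidean. If $w_k\in\mathbb R^m$, then $w_{k,j}$ is its subvector for group $j$. We write $c_k=c(x_k)$, and $M_k$ for the diagonal matrix with entries $\mu_{k,j}$ on group $j$. We also put

$$\alpha_k=\max_j\mu_{k,j},\qquad \bar\lambda_k=\lambda_k+M_k^{-1}c_k .$$

The following is Algorithm 3.1 of CGST without its termination test. Their $\beta_\eta$ is our $\beta$.

**Algorithm 2.1**

**Step 0 [Initialization].** Choose $\tau,\alpha_\eta,\beta\in(0,1)$, $\lambda_0\in\mathbb R^m$ and $\mu_0\in(0,1)^q$. Set $\omega_0=\alpha_0$, $\eta_0=\alpha_0^{\alpha_\eta}$ and $k=0$.

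**Step 1 [Subproblem].** Find $x_k$ with $Ax_k\ge b$ such that the projection of $-\nabla_x\Phi(x_k,\lambda_k,\mu_k)$ onto $T_k$ has norm at most $\omega_k$. Here $T_k$ is the tangent cone determined by the inequalities whose slack is at most a fixed multiple of $\omega_k$.

**Step 2 [Group updates].** Group $j$ *passes* if $\|c_{k,j}\|\le\eta_k$, and *fails* otherwise.

- If it passes, set $\lambda_{k+1,j}=\bar\lambda_{k,j}$ and $\mu_{k+1,j}=\mu_{k,j}$.
- If it fails, set $\lambda_{k+1,j}=\lambda_{k,j}$ and $\mu_{k+1,j}=\tau_{k,j}\mu_{k,j}$. The factor $\tau_{k,j}$ is $\tau$ if $\mu_{k,j}=\alpha_k$, and $\min(\tau,\alpha_k)$ otherwise.

**Step 3 [Tolerances].** If $\alpha_{k+1}<\alpha_k$, set $\omega_{k+1}=\alpha_{k+1}$ and $\eta_{k+1}=\alpha_{k+1}^{\alpha_\eta}$. Otherwise set $\omega_{k+1}=\alpha_k\omega_k$ and $\eta_{k+1}=\alpha_k^\beta\eta_k$. Increase $k$ and return to Step 1.

We always have $\omega_k\le\eta_k<1$ and $\alpha_{k+1}\ge\tau\alpha_k$. An *epoch* is a maximal interval of iterations on which $\alpha_k$ is constant. The quantity of interest is

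$$\underline\mu=\inf_{k,j}\mu_{k,j}.$$

By the *standard values* we mean those suggested by CGST: $\tau=\alpha_\eta=\mu_{0,j}=0.1$ and $\beta=0.9$.

Throughout, the $\mu_{0,j}$ lie in a fixed compact subinterval of $(0,1)$. The letter $C$ denotes positive constants that depend only on this interval and on $\tau,\alpha_\eta,\beta$. Its value may change between occurrences.

## 3 Regular runs

Given a reference multiplier $\lambda_*$, put $e_k=\lambda_k-\lambda_*$ and $\bar e_k=\bar\lambda_k-\lambda_*$. Then

$$c_k=M_k(\bar e_k-e_k). \tag{3.1}$$

For $L\ge2$, we call a run *$L$-regular* if it satisfies the following assumption.

**AS(L):** There is a vector $\lambda_*$ such that $\|e_0\|\le L$ and, for all $k$,

$$\|\bar e_k\|\le L\big(\min\{1,\ \|c_k\|,\ \|M_ke_k\|\}+\eta_k\big). \tag{3.2}$$

Thus the new multiplier estimate is bounded, and its error is controlled both by the infeasibility and by the weighted error of the old estimate.

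**Lemma 3.1** *(i) Suppose that $I\preceq\nabla^2f\preceq LI$, that $c$ is affine with Jacobian $J$ satisfying $JJ^T=I$, and that there are no linear inequalities. Let $\lambda_*$ be the optimal multiplier. Then*

$$\|\bar e_k\|\le L\big(\min\{\|c_k\|,\|M_ke_k\|\}+\eta_k\big).$$

*In particular, the run is $L$-regular if $\|e_0\|\le L$ and $\|c_k\|\le1$ for all $k$.*

*(ii) For a general problem (1.1), suppose that $\{\bar e_k\}$ is bounded and that $\|\bar e_k\|\le L_1(\|c_k\|+\omega_k)$ for some $L_1$ and all large $k$. Then the run is $L$-regular for some $L$, which may depend on the run.*

**Proof.** (i) Let $x_*$ be the solution, $H$ the average of $\nabla^2f$ between $x_*$ and $x_k$, and $g=\nabla_x\Phi(x_k,\lambda_k,\mu_k)$. Then $H(x_k-x_*)+J^T\bar e_k=g$. Put $S=JH^{-1}J^T\succeq I/L$. Using (3.1),

$$S\bar e_k=JH^{-1}g-c_k,\qquad (S+M_k)\bar e_k=JH^{-1}g+M_ke_k .$$

Both bounds follow from $\|JH^{-1}g\|\le\eta_k$.

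(ii) For large $k$, any failing group fails infinitely often and has $\mu_{k,j}\le1/(2L_1)$. Applying (3.1) to these groups gives

$$\|c_k\|\le\sqrt q\,\eta_k+\|M_ke_k\|+\|\bar e_k\|/(2L_1).$$

Hence $\|\bar e_k\|\le2L_1(\|M_ke_k\|+2\sqrt q\,\eta_k)$, and (3.2) holds for large $k$ with a suitable $L$. Since $\eta_k>0$, enlarging $L$ covers the remaining iterations. □

The hypothesis of (ii) is the usual local error bound. It holds in the setting of Theorem 5.6 of CGST, where the iterates converge and the reduced Kuhn–Tucker matrices are nonsingular. Indeed, their relations (4.1), (5.17) and (5.21) give

$$\max(d_k,\|\bar e_k\|)=O(\|c_k\|+\omega_k+d_k^2),$$

where $d_k\to0$ is the norm of the reduced primal error.

## 4 An example of fixed condition number

All our examples have the form

$$f(x)=\tfrac12x^TGx-\lambda_*^Tx,\qquad c(x)=x,\qquad\lambda_0=0, \tag{4.1}$$

with $G$ positive definite, no linear inequalities and exact minimization in Step 1. The linearity of $c$ is inessential. Composing $f$ and $c$ with a diffeomorphism of $\mathbb R^n$ leaves the sequences $\{\lambda_k\}$ and $\{\mu_k\}$ unchanged.

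The optimal multiplier for (4.1) is $\lambda_*$, and

$$(G+M_k^{-1})x_k=-e_k,\qquad \bar e_k=-Gx_k. \tag{4.2}$$

With $K=(G+M_0^{-1})^{-1}$, we have $x_0=K\lambda_*$. The first equation in (4.2) is then equivalent to

$$x_k=x_0-Ky_k,\qquad y_k=\lambda_k+(M_k^{-1}-M_0^{-1})x_k. \tag{4.3}$$

Note that $\bar\lambda_k=y_k+M_0^{-1}x_k$.

Group $j$ is *dormant at iteration $k$* if $x_{l,j}=0$ for all $l<k$. In that case $\lambda_{k,j}=0$ and $\mu_{k,j}=\mu_{0,j}$, and so $y_{k,j}=0$.

We first give a test for regularity.

**Lemma 4.1** *If $I\preceq G\preceq LI$, $\|\lambda_*\|\le L$ and $\lambda_*^Tx_0\le L$, then the run on (4.1) is $L$-regular, for any grouping of the constraints.*

**Proof.** By Lemma 3.1(i), it suffices to show that $\|\bar e_k\|\le L$. Let $K_k=(G+M_k^{-1})^{-1}\preceq M_k$ and $\psi_k=e_k^TK_ke_k$. The step $s=e_{k+1}-e_k$ satisfies $s^Tx_k=s^TM_ks$. Since $K_{k+1}\preceq K_k$,

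$$\psi_{k+1}\le\psi_k-2s^Tx_k+s^TK_ks\le\psi_k .$$

Therefore $\|\bar e_k\|^2\le L\,x_k^TGx_k\le L\psi_k\le L\psi_0=L\,\lambda_*^Tx_0\le L^2$. □

We next show that a long dormancy forces a small penalty parameter. Define

$$r=\alpha_0^\beta,\qquad\theta=\min(\tau,\alpha_0),\qquad\beta_0=\frac{\log r}{\log\theta}.$$

Then $0<\beta_0\le\beta$, with equality if $\alpha_0\le\tau$.

**Lemma 4.2** *Consider a run on (4.1) with $\alpha_k=\alpha_0$ for all $k$. Suppose that group $j$ is dormant at iteration $N$ and that $\lambda_{*,j}\ne0$. Then*

$$\underline\mu\le\mu_{0,j}\,\zeta^{1/(1-\beta_0)},\qquad\text{where}\quad\zeta=\frac{\eta_0r^N}{(1-r)\,\mu_{0,j}\|\lambda_{*,j}\|}.$$

*If the factors $\tau_{k,j}$ are replaced by arbitrary numbers in $(0,\tau]$, we still have $\underline\mu\le\mu_{0,j}\zeta$.*

**Proof.** We may assume that $\underline\mu>0$. Then all groups eventually pass, so $x_k\to0$, and $\lambda_k\to\lambda_*$ by (4.2). The steps taken by $\lambda_{k,j}$ from iteration $N$ onwards therefore have total length at least $\|\lambda_{*,j}\|$.

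A pass at iteration $k$ gives a step of length at most $\eta_0r^k/\mu_{k,j}$. Using $\mu_{k,j}\ge\underline\mu$ and summing over $k\ge N$ proves the last assertion.

For the first, suppose that the pass at iteration $k$ follows $i$ passes and $t$ failures, counted from iteration $N$. Then $k=N+i+t$ and $\mu_{k,j}\ge\theta^t\mu_{0,j}$. Hence $r^t\le(\mu_{k,j}/\mu_{0,j})^{\beta_0}$, and the step has length at most

$$\eta_0\,r^{N+i}\mu_{0,j}^{-\beta_0}\,\underline\mu^{\,\beta_0-1}.$$

Summing over $i\ge0$ completes the proof. □

**Theorem 4.3** *Let all $\mu_{0,j}$ equal $\alpha_0$. Fix $\gamma\in(r,1)$, and put $\kappa=(1+\gamma)/(1-\gamma)$ and $L=2\kappa^2/\alpha_0$. For every $q\ge3$ there is a problem (4.1), with one constraint per group and $\operatorname{cond}(G)\le2\kappa^2-1$, whose run is $L$-regular and satisfies*

$$\underline\mu\le\alpha_0\left[\frac{\eta_0}{2\kappa(1-r)}\Big(\frac r\gamma\Big)^{q-2}\right]^{1/(1-\beta_0)}. \tag{4.4}$$

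*With arbitrary reduction factors in $(0,\tau]$, (4.4) holds with the outer exponent replaced by $1$.*

**Proof.** Define the $q\times q$ matrix $\Gamma$ by $\Gamma_{ij}=\gamma^{|i-j|}$ for $i,j<q$, with its last row and column those of the identity. The leading block is the matrix of Kac, Murdock and Szegő (1953). Its inverse is $(1-\gamma^2)^{-1}$ times the tridiagonal matrix with diagonal $(1,1+\gamma^2,\dots,1+\gamma^2,1)$ and off-diagonal entries $-\gamma$. Both $\Gamma$ and $\Gamma^{-1}$ have absolute row sums at most $\kappa$, so the spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$.

Put $\sigma=2\kappa/\alpha_0$ and

$$G=\sigma\Gamma-I/\alpha_0,\qquad\lambda_*=\sigma(1,\gamma,\dots,\gamma^{q-2},0)^T. \tag{4.5}$$

The spectrum of $G$ lies in $[1/\alpha_0,(2\kappa^2-1)/\alpha_0]$. The matrix $K=\Gamma^{-1}/\sigma$ is tridiagonal, and $x_0=(1,0,\dots,0)^T$. Since $\|\lambda_*\|\le\sigma\kappa=L$ and $\lambda_*^Tx_0=\sigma$, Lemma 4.1 applies.

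By (4.3), the uncoupled group $q$ is always dormant, so $\alpha_k=\alpha_0$ for all $k$. Suppose that all groups $j>k$ are dormant at iteration $k$, as is true for $k=0$. Then $y_k$ vanishes beyond coordinate $k$, and $x_k$ vanishes beyond coordinate $k+1$. By induction, group $q-1$ is dormant at iteration $q-2$. Lemma 4.2 now gives both bounds. □

For the standard values and $\gamma=1/2$, the spectrum of $G$ lies in $[10,170]$, and (4.4) gives

$$\underline\mu\le10^{\,3-5.98q}. \tag{4.6}$$

Now solve the same problem with a single parameter $\mu$. Here $\|e_0\|\le70$, and each pass multiplies $\|e_k\|$ by at most $\min(1,170\mu)$. After $t$ passes within an epoch,

$$\|c_k\|\le70\mu(170\mu)^t,\qquad\eta_k=\mu^{0.1+0.9t}. \tag{4.7}$$

No failure is possible at $\mu=10^{-23}$. The single parameter thus never falls below $10^{-23}$ in any dimension, while (4.6) is below $10^{-116}$ for $q=20$. Section 7.1 gives a comparison at finite accuracy.

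## 5 The dependence on the conditioning

In Theorem 4.3, each group delays the violation by one iteration. We now build groups that delay it by about $\log L/\log(1/\theta)$ iterations, while the multiplier error still loses only a constant factor per group. The subspaces in the proof are rational Krylov spaces (Ruhe, 1984).

**Theorem 5.1** *For every $q\ge3$, every $\mu_0$ and every $L\ge C$, there is a problem (4.1) with $I\preceq G\preceq LI$, $\|\lambda_*\|\le1$ and at most $C\log L$ constraints per group, whose run is $L$-regular and satisfies*

$$\underline\mu\le(C/L)^{\beta_0(q-2)/(1-\beta_0)}. \tag{5.1}$$

**Proof.** *The family of problems.* Number the groups so that $\mu_{0,q}=\alpha_0$. Put $w=1/\min_j\mu_{0,j}$ and $p_i=3w\theta^{-i-1}$. Let $d\ge1$ be the largest integer with $2p_d\le L$. Each group has $d+1$ coordinates, indexed $0,\dots,d$.

Let $R=\operatorname{diag}(p_0,\dots,p_d)$, and let $u$ be the positive unit vector with $u_i$ proportional to $\theta^{(d-i)/2}$. Then

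$$u_i^2\ge(1-\theta)\theta^{d-i}. \tag{5.2}$$

Given vectors $v_1,\dots,v_{q-2}$ of norm at most one, let $\hat K$ be the symmetric block tridiagonal matrix with identity diagonal blocks and with block $(j+1,j)$ equal to $\frac14uv_j^T$ for $j\le q-2$. Group $q$ is uncoupled. The spectrum of $\hat K$ lies in $[\frac12,\frac32]$. With $\mathcal R=\operatorname{diag}(R,\dots,R)$, $a=R^{-1/2}u$ and $\sigma=1/(2\sqrt{p_d})$, define

$$K=\mathcal R^{-1/2}\hat K\mathcal R^{-1/2},\quad x_0=(\sigma a,0,\dots,0),\quad G=K^{-1}-M_0^{-1},\quad\lambda_*=K^{-1}x_0 .$$

Since $2wI\preceq K^{-1}\preceq2p_dI$, we have $I\preceq G\preceq LI$. Moreover

$$\lambda_*=\sigma\mathcal R^{1/2}z,\qquad z=\hat K^{-1}(u,0,\dots,0), \tag{5.3}$$

so $\|\lambda_*\|\le1$ and $\lambda_*^Tx_0\le2\sigma^2\le1$. By Lemma 4.1 the run is $L$-regular. Group $q$ is always dormant, so $\alpha_k=\alpha_0$ throughout.

*Choice of the couplings.* Put $N_j=(j-1)(d+1)$. Let $j\le q-2$, and suppose that $v_1,\dots,v_{j-1}$ have been chosen so that, with the remaining couplings zero, group $j$ is dormant at iteration $N_j$. This holds trivially for $j=1$.

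In that run, write $x^t,y^t,\lambda^t$ for the subvectors of group $j$ at iteration $N_j+t$, and put $E_t=1/\mu_{N_j+t,j}-1/\mu_{0,j}$. Every reduction factor is at least $\theta$, so

$$0\le E_t\le w\theta^{-t}\le p_{t-1}\qquad(1\le t\le d). \tag{5.4}$$

By (4.3), $x^t=s_ta-R^{-1}y^t$ for some scalar $s_t$, and $y^t=\lambda^t+E_tx^t$. Consequently

$$y^t=R(R+E_tI)^{-1}(\lambda^t+E_ts_ta),\qquad\lambda^{t+1}\in\{\lambda^t,\ y^t+x^t/\mu_{0,j}\}. \tag{5.5}$$

Let $\pi_t(p)=\prod_{l=1}^t(p+E_l)$ and

$$\mathcal U_t=\{\phi(R)\pi_t(R)^{-1}a:\ \phi\text{ a polynomial of degree at most }t\}.$$

Let $\mathcal U_t^0$ be the subspace given by $\phi(0)=0$. Both families increase with $t$, and

$$a\in\mathcal U_t,\qquad R^{-1}\mathcal U_t^0\subseteq\mathcal U_t,\qquad R(R+E_tI)^{-1}\mathcal U_{t-1}=\mathcal U_t^0 .$$

Starting from $y^0=\lambda^0=0$, induction in (5.5) gives $y^t\in\mathcal U_t^0$ and $x^t,\lambda^{t+1}\in\mathcal U_t$. Thus $y^0,\dots,y^d$ all lie in $\mathcal U_d^0$, whatever the pattern of passes and failures.

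Now set

$$\rho_i=\frac{\pi_d(p_i)}{\prod_{l\ne i}(p_i-p_l)},\qquad\tilde v_i=\frac{\rho_i}{u_i},\qquad v_j=\frac{\tilde v}{\|\tilde v\|}.$$

The divided difference $\sum_i\phi(p_i)/\prod_{l\ne i}(p_i-p_l)$ is zero if $\deg\phi<d$, and is one if $\phi$ is monic of degree $d$. It follows that

$$\tilde v^TR^{-1/2}y=0\quad\text{for all }y\in\mathcal U_d^0,\qquad\tilde v^Tu=1. \tag{5.6}$$

Let $\Pi=\prod_{l\ge1}(1+\theta^l)/(1-\theta^l)$, which is finite. By (5.4),

$$|\rho_i|\le\frac{2p_i}{p_i+p_d}\prod_{l\ne i}\frac{p_i+p_l}{|p_i-p_l|}\le2\Pi^2\theta^{d-i}.$$

With (5.2), this gives $\|\tilde v\|\le2\Pi^2/(1-\theta)$. Therefore

$$v_j^Tu\ge\chi:=\frac{1-\theta}{2\Pi^2}, \tag{5.7}$$

where $\chi$ does not depend on $d$.

Replacing the zero coupling by $v_j$ leaves $x_0$ unchanged and alters only blocks $(j+1,j)$ and $(j,j+1)$ of $K$. In the old run, $y_{k,j+1}=0$ for all $k$. Also $v_j^TR^{-1/2}y_{k,j}=0$ for $k\le N_j+d$, by (5.6). The old iterates therefore satisfy the new equations (4.3) for these $k$.

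Since (4.3) determines $x_k$ uniquely from $\lambda_k$ and $\mu_k$, the two runs agree through iteration $N_j+d$. Hence group $j+1$ is dormant at iteration $N_{j+1}$ in the new run. This completes the induction.

*The last multiplier.* With $z$ as in (5.3), put $h_1=1$ and $h_{j+1}=-\frac14v_j^Tz_j$ for $j\le q-2$. The vector $(z_{j+1},\dots,z_q)$ solves a system whose matrix is a principal submatrix of $\hat K$ and whose right-hand side is $(h_{j+1}u,0,\dots,0)$. Hence $u^Tz_{j+1}=g_jh_{j+1}$ for some $g_j\in(0,2]$.

The $j$-th block equation reads $z_j=h_ju-\frac14g_jh_{j+1}v_j$. Multiplying by $-\frac14v_j^T$ gives

$$(1-g_j/16)\,h_{j+1}=-\tfrac14(v_j^Tu)\,h_j .$$

By (5.7), $|h_{j+1}|\ge\chi|h_j|/4$. Since $z_{q-1}=h_{q-1}u$, relations (5.2) and (5.3) yield

$$\|\lambda_{*,q-1}\|\ge\tfrac12\sqrt{1-\theta}\;(\chi/4)^{q-2}.$$

Finally, the maximality of $d$ gives $\theta^{d+1}<6w/(\theta L)$, so $r^{N_{q-1}}\le(C/L)^{\beta_0(q-2)}$. Lemma 4.2, applied to group $q-1$, proves (5.1). □

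## 6 A matching guarantee

We return to the general problem (1.1) and assume only AS(L). We first bound the *largest* penalty parameter, independently of $q$. This also settles the case $q=1$.

**Lemma 6.1** *On an $L$-regular run, for all $k$ and $j$,*

$$\|e_{k,j}\|\le2L,\qquad\|M_ke_k\|\le CL,\qquad\alpha_k\ge L^{-C}.$$

**Proof.** Put $\bar e_{-1}=e_0$, so that $\|\bar e_l\|\le2L$ for all $l\ge-1$. Classify the groups by the number $i$ of consecutive failures immediately before iteration $k$. A group in class $i$ has $e_{k,j}=\bar e_{k-i-1,j}$, which proves the first bound.

With $\xi=(1+\alpha_\eta)/2$, such a group also has $\mu_{k,j}\le\min(\alpha_k,\tau^i)\le\alpha_k^\xi\tau^{(1-\xi)i}$. Summing over the classes gives

$$\|M_ke_k\|\le\frac{2L\alpha_k^\xi}{1-\tau^{1-\xi}}, \tag{6.1}$$

which proves the second bound.

Suppose that an epoch starts with $\alpha_k=\alpha\le L^{-C_1}$. If $C_1$ is large enough, then $3L\alpha^{1-\beta}\le1$. Also, by (6.1) and $\xi>\alpha_\eta$, its first iteration satisfies

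$$\|M_ke_k\|\le\eta_k/2. \tag{6.2}$$

Whenever (6.2) holds in this epoch, (3.2) gives

$$\|M_k\bar e_k\|\le\tfrac32L\alpha\eta_k\le\tfrac12\alpha^\beta\eta_k .$$

By (3.1), all groups then pass, and (6.2) holds at iteration $k+1$. The epoch therefore never ends. Since $\alpha_{k+1}\ge\tau\alpha_k$, the third bound follows. □

The next lemma limits how far the multiplier error can lag behind the tolerance. Let $T\le q-1$ be such that at most $T+1$ groups attain the maximum $\alpha_k$ at any one iteration.

**Lemma 6.2** *On an $L$-regular run, $\|\bar e_k\|\le B\eta_k$ for all $k$, where*

$$B=L^{C(1+T)}(CL)^{\beta q}.$$

**Proof.** Fix an epoch, with $\alpha_k=\alpha$. Put $\epsilon=(1-\alpha_0^{1-\beta})/6$ and $\nu=\epsilon\alpha^\beta/L$, and note that $\alpha\le(1-6\epsilon)\alpha^\beta$. Define

$$V_k=\Big(\sum_j\min(\mu_{k,j},\nu)^2\|e_{k,j}\|^2\Big)^{1/2},\qquad z_k=\max\Big(1,\frac{V_k}{\sqrt q\,\eta_k}\Big),\qquad Z_k=z_k+\frac1{1-\alpha^\beta}.$$

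By Lemma 6.1, $Z_k\le L^C$ at the start of the epoch.

Let $k$ and $k+1$ both belong to the epoch. A pass changes $e_{k,j}$ by at most $\eta_k/\mu_{k,j}$. A failure leaves $e_{k,j}$ fixed and does not increase its weight. Thus $V_{k+1}\le V_k+\sqrt q\,\eta_k$, so $z_{k+1}\le\alpha^{-\beta}(z_k+1)$ and

$$Z_{k+1}\le\alpha^{-\beta}Z_k. \tag{6.3}$$

Call the step *tied* if a group with $\mu_{k,j}=\alpha$ fails. There are at most $T$ tied steps within the epoch.

For any other step, let $\hat\mu$ be the maximum of $\nu$ and the parameters of the failing groups. Suppose that $\hat\mu/\nu\le\alpha^{-\beta}$, so that $L\hat\mu\le\epsilon<1/2$. The failing part of $M_ke_k$ has norm at most $(\hat\mu/\nu)V_k$. By (3.1),

$$\|c_k\|\le\sqrt q\,\eta_k+(\hat\mu/\nu)V_k+\hat\mu\|\bar e_k\|.$$

Substituting in (3.2), we obtain

$$\|\bar e_k\|\le2L\big((\hat\mu/\nu)V_k+2\sqrt q\,\eta_k\big).$$

Each failing parameter is multiplied by at most $\alpha$, and each passing group receives the error $\bar e_{k,j}$. Therefore

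$$V_{k+1}\le\alpha\frac{\hat\mu}\nu V_k+\nu\|\bar e_k\|\le\frac{\hat\mu}\nu\,\alpha^\beta\big[(1-4\epsilon)V_k+4\epsilon\sqrt q\,\eta_k\big],$$

and so $z_{k+1}\le(\hat\mu/\nu)z_k$. Together with (6.3), this shows that every untied step satisfies

$$Z_{k+1}\le\varphi(\hat\mu)Z_k,\qquad\varphi(\mu)=\min\{\alpha^{-\beta},\max(1,\mu/\nu)\}.$$

When $\varphi(\hat\mu)>1$, charge this factor to a failing group whose parameter is $\hat\mu$. The $i$-th time a group is charged in the epoch, its parameter is at most $\alpha^i$. Define $s>0$ by $\alpha^{-s}=L/\epsilon$. Then

$$\log_{1/\alpha}\varphi(\alpha^i)=\min\{\beta,(\beta+s-i)_+\}\le\beta\min\{1,(1+s-i)_+\}.$$

The right-hand sides sum over $i\ge1$ to $\beta s$. Hence the product of the factors charged to one group is at most $(L/\epsilon)^\beta$. Throughout the epoch, therefore,

$$Z_k\le L^C\alpha^{-\beta T}(L/\epsilon)^{\beta q}.$$

Finally, $\|M_ke_k\|\le V_k/\nu\le\sqrt q\,Z_k\eta_k/\nu$. The result follows from (3.2) and $\alpha\ge L^{-C}$, on absorbing $\sqrt q$ into $C^{\beta q}$. □

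We can now give a quantitative form of Theorem 5.6 of CGST.

**Theorem 6.3** *Every $L$-regular run of Algorithm 2.1 satisfies*

$$\underline\mu\ge L^{-C(1+T)}(CL)^{-\beta q/(1-\beta)}.$$

**Proof.** By Lemma 6.1, we may enlarge the constants in $B$ so that $\|e_{k,j}\|\le B\eta_k$ at the first iteration of every epoch.

Suppose that group $j$ fails at iteration $k$, and write $\mu=\mu_{k,j}$ and $\alpha=\alpha_k$. Let $i$ count its consecutive failures immediately before $k$ within the current epoch. Then $e_{k,j}$ equals either its value at the start of the epoch or $\bar e_{k-i-1,j}$, with $k-i-1$ in the epoch. In both cases

$$\|e_{k,j}\|\le B\alpha^{-\beta(i+1)}\eta_k .$$

The parameter was at most $\alpha$ before these $i$ failures, and each failure after the first multiplied it by at most $\alpha$. Hence $\mu\le\alpha^i$. By (3.1) and Lemma 6.2,

$$\eta_k<\|c_{k,j}\|\le\mu\big(\|\bar e_k\|+\|e_{k,j}\|\big)\le2B\alpha^{-\beta}\mu^{1-\beta}\eta_k .$$

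Thus $\mu_{k+1,j}\ge\tau\alpha\mu>\tau\alpha\,(\alpha^\beta/(2B))^{1/(1-\beta)}$. Since $\alpha\ge L^{-C}$, the theorem follows. □

For given $q$, $L$ and $\mu_0$, let $\mu_*$ be the infimum of $\underline\mu$ over all problems with $q$ groups and all their $L$-regular runs.

**Corollary 6.4** *Let $q\ge3$ and $L\ge C$. Then*

$$C^{-1}q\log L\le\log(1/\mu_*)\le Cq\log L .$$

*Suppose also that $\alpha_0\le\tau$ and that $\log\tau,\log\mu_{0,1},\dots,\log\mu_{0,q}$ are linearly independent over $\mathbb Q$, as they are for almost every $\mu_0$. Then*

$$\Big|\log\frac1{\mu_*}-\frac\beta{1-\beta}\,q\log L\Big|\le C(q+\log L).$$

**Proof.** The first assertion follows from Theorems 5.1 and 6.3, since $T\le q-1$. For the second we have $\beta_0=\beta$, so it suffices to show that we may take $T=0$.

If the logarithms are independent at iteration $k$, a unique group $j_*$ attains $\alpha_k$. Step 2 adds $0$, $\log\tau$ or $\log\mu_{k,j_*}$ to each $\log\mu_{k,j}$ with $j\ne j_*$. It adds $0$ or $\log\tau$ to $\log\mu_{k,j_*}$. These are invertible integer operations, so independence persists and no tie occurs. □

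## 7 Extensions

### 7.1 Other multiplier updates and finite accuracy

Theorem 4.3 shows that no choice of reduction factors in $(0,\tau]$ removes the exponential dependence. One might instead update the multipliers of failing groups, as Algorithm 7.1 of CGST permits. Part (i) below covers that algorithm with first-order or least-squares estimates, which coincide on (4.1). Part (ii) shows that the effect appears at ordinary accuracies.

**Theorem 7.1** *Consider problem (4.5) with the standard values, $\gamma=1/2$ and exact minimization.*

*(i) Let each $\lambda_{k+1,j}$ be chosen from $\{\lambda_{k,j},\bar\lambda_{k,j}\}$ by any rule, and let the reduction factors be any numbers in $(0,0.1]$. Then $\underline\mu\le10^{-\lfloor(q-2)/5\rfloor}$.*

*(ii) For Algorithm 2.1 itself and $q\ge21$, we have $\|c_k\|>10^{-6}$ for all $k\le19$, and $\mu_{19,5}=10^{-16}$. With a single parameter $\mu$, the same problem reaches $\|c_k\|\le10^{-6}$ with $\mu\ge10^{-5}$.*

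**Proof.** The dormancy argument of Theorem 4.3 applies to all these variants. Put

$$P=I-10K,\qquad D_k=I-10M_k,\qquad\Delta_k=\bar\lambda_k-\lambda_k .$$

The matrix $P=I-\Gamma^{-1}/6$ is nonnegative, with row sums below one. Along the chain, its diagonal entries are at least $13/18$ and its adjacent entries equal $1/9$. By (4.3),

$$\bar\lambda_k=10x_0+Py_k,\qquad y_k=\bar\lambda_k-(I-D_k)\Delta_k .$$

We have $\Delta_0=10x_0\ge0$. Suppose that $\Delta_{k-1}\ge0$, and let $\delta=\bar\lambda_k-\bar\lambda_{k-1}$. Then $\delta\le\Delta_k\le\delta+\Delta_{k-1}$ componentwise, and so

$$\delta=P(y_k-y_{k-1})\ge P\big[D_k\delta+(D_k-D_{k-1})\Delta_{k-1}\big]. \tag{7.1}$$

Since $(I-PD_k)^{-1}$ is nonnegative, it follows that $\Delta_k\ge\delta\ge0$.

With $\rho=2/7$, we claim that, for $k\le q-2$,

$$\Delta_{k,k+1}\ge10\rho^k,\qquad\Delta_{k,j}\ge10\rho^{2k-j}\quad(1\le j\le k). \tag{7.2}$$

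The first inequality implies that group $k+1$ fails at iteration $k$, because its parameter is still $0.1$ and $\rho>r$.

The claim holds for $k=0$. If it holds before iteration $k$, the first $k$ diagonal entries of $D_k$ are at least $0.9$, while the $k$-th entry of $D_{k-1}$ is zero. Then (7.1) gives

$$\delta_k\ge0.65(\delta_k+\Delta_{k-1,k}),\quad\delta_{k+1}\ge0.1(\delta_k+\Delta_{k-1,k}),\quad\delta_j\ge0.65\delta_j+0.1\delta_{j+1}\ \ (j<k).$$

Hence $\delta_k\ge\Delta_{k-1,k}$, $\delta_{k+1}\ge\rho\Delta_{k-1,k}$ and $\delta_j\ge\rho\delta_{j+1}$. This proves (7.2).

(i) Let $t=\lfloor(q-2)/5\rfloor$, which we may assume positive, and let $j=4t$. If group $j$ fails at all iterations $j,\dots,j+t$, the bound is immediate. Otherwise it passes at some iteration $j+i$ with $0\le i\le t$. Since $r>\rho^2$, (7.2) then gives

$$\mu_{j+i,j}\le\frac{r^{j+i}}{\rho^{j+2i}}\le\Big(\frac{r^5}{\rho^6}\Big)^t\le10^{-t}.$$

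(ii) The sequence $\bar\lambda_k$ is nondecreasing. So, from iteration $4$ and for as long as group $5$ keeps failing, $\Delta_{k,5}\ge10\rho^4$ and $\mu_{k,5}=10^{3-k}$. Its violation is then at least $(20/7)^410^{-k}$, which exceeds $\eta_k=10^{-0.1-0.9k}$ for $k\le18$. Hence $\mu_{19,5}=10^{-16}$.

For $k\le q-2$, row $k+1$ of $\Gamma(x_k-x_0)=-y_k/60$ reads

$$\sum_{i\le k+1}2^{-(k+1-i)}x_{k,i}=2^{-k}.$$

By the Cauchy–Schwarz inequality, $\|x_k\|\ge\frac{\sqrt3}2\,2^{-k}$, which exceeds $10^{-6}$ for $k\le19$.

Finally, if a single parameter reaches $10^{-5}$, (4.7) shows that the tests with $t=0$ and $t=1$ are passed, and that $\|c_k\|<10^{-8}$ for $t=2$. □

### 7.2 An alternative tolerance update

The examples rely on the tolerance shrinking while groups are failing. This suggests the following change.

**Algorithm 7.2** Proceed as in Algorithm 2.1, but set $\eta_{k+1}=\eta_k$ whenever $\alpha_{k+1}=\alpha_k$ and some group fails at iteration $k$.

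Lemmas 3.1, 4.1 and 6.1 hold for this algorithm with the same proofs.

**Theorem 7.3** *(i) Every $L$-regular run of Algorithm 7.2 satisfies $\underline\mu\ge q^{-2}L^{-C}$. Moreover, $c_k$ and $\bar e_k$ tend to zero R-linearly, with factor at most $(\lim_k\alpha_k)^\beta$.*

*(ii) Suppose instead that assumptions AS1–AS4 of CGST hold. In particular, the iterates are bounded, and at each limit point the Jacobian of $c$ has rank $m$ on the null space of the active linear constraints. Then every limit point is a Kuhn–Tucker point of (1.1).*

**Proof.** (i) Consider a maximal interval of iterations, starting at $s$, on which both $\alpha_k$ and $\eta_k=\eta$ are constant. Either $s$ starts an epoch, or all groups passed at iteration $s-1$. In both cases, Lemma 6.1 and (3.2) give $\|e_s\|\le\sqrt q\,L^C\eta$.

Within the interval, $\|M_{k+1}e_{k+1}\|\le\|M_ke_k\|+\sqrt q\,\eta$. Hence, by (3.2),

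$$\|\bar e_{s+i}\|\le(1+i)\sqrt q\,L^C\eta .$$

The same bound holds for $\|e_{s+i,j}\|$, since this is a subvector of $e_s$ or of an earlier $\bar e_k$ in the interval. By (3.1), a group that fails at iteration $s+i$ has

$$\mu_{s+i,j}>\frac1{(1+i)\sqrt q\,L^C}. \tag{7.3}$$

If such a failure occurs, each of the iterations $s,\dots,s+i$ contains a failure. Some group has then failed at least $h=(1+i)/q$ times, the last time with parameter at most $\tau^{h-1}$. Applying (7.3) to that failure gives $\tau^{-h}\le q^{3/2}L^Ch$, so $h\le C\log(qL)$.

Substituting in (7.3), every failing parameter is at least $q^{-2}L^{-C}$. One more reduction multiplies it by at least $\tau\alpha_k\ge L^{-C}$, which proves the bound on $\underline\mu$. There are thus finitely many failures. After the last one, $c_k$ and $\bar e_k$ are $O(\eta_k)$, which gives the rate.

(ii) Each $\mu_{k,j}$ either tends to zero or is eventually constant. The same is therefore true of $\alpha_k$, and so $\omega_k\to0$. Lemma 4.4 of CGST states that, for arbitrary $\lambda_k$ and nonincreasing $\mu_k$, the estimates $\bar\lambda_k$ then converge along each convergent subsequence of iterates. It also states that the limit of such a subsequence is a Kuhn–Tucker point if it is feasible.

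By compactness, $\{\bar\lambda_k\}$ is bounded, and hence so is $\{\lambda_k\}$. It follows that $c_{k,j}\to0$ for each group that fails infinitely often.

If $\eta_k$ did not tend to zero, it would eventually be constant, with a failure at every iteration. This contradicts the previous paragraph. Hence $\eta_k\to0$, the remaining groups also satisfy $c_{k,j}\to0$, and every limit point is feasible. □

## 8 Conclusion

The lower bound on the penalty parameters in the algorithm of CGST cannot be made polynomial in the number of groups, even for well-conditioned convex quadratic programs. Over $L$-regular runs, with $q\ge3$ and $L$ large, the worst case is $L^{-\Theta(q)}$. The loss comes from tightening a shared tolerance while groups are failing, and suspending that tightening gives a polynomial bound.

Our examples are tuned to the initial penalty parameters and use exact minimization, so they do not indicate how often the effect occurs in practice. We have found the leading constant in the exponent only for generic initial parameters with $\alpha_0\le\tau$. When several groups share the largest parameter, as they do for the standard values, the order $q\log L$ is established but the constant remains open.
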